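# A SHORT PROOF OF THE NETWORK-DEPENDENT GENERALIZATION BOUND FOR ONLINE KNOWLEDGE DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online knowledge distillation, a group of models is trained together, each imitating a weighted ensemble of its peers. Anonymous (2027) bounds the personalized test risks of these models after finitely many rounds. The proof expands each risk two hops into the network, applies a concentration inequality jointly to all datasets, and solves a coupled system of inequalities. We show that these three steps can be removed. A single-node Rademacher argument gives a bound that is at least as strong at every node, and strictly stronger whenever the distillation loss has positive weight. The network-dependent theorem then follows by comparing nonnegative terms. We also give a condensed proof of the convergence theorem on which it rests. Both theorems retain their assumptions and constants, and two short lemmas take the place of fourteen.

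## 1 INTRODUCTION

Knowledge distillation trains one model on the predictions of another (Hinton et al., 2015). In its online form there is no finished teacher: several models learn simultaneously and supply each other's targets (Anil et al., 2018; Zhang et al., 2018). The training objectives therefore change over time, and the trained models depend on each other's data.

The paper of Anonymous (2027), cited below as [A], treats both effects. Its analysis culminates in a network-dependent generalization bound (Theorem 5 of [A]), whose optimization term comes from a convergence bound (Theorem 1 of [A]). We prove both without invoking any result of [A].

**Overview of online distillation.** There are $N$ nodes and $M$ classes. Node $i$ holds a set $\hat{\mathcal D}_i$ of $n_i$ i.i.d. labeled samples from $\mathcal P^{(i)}$. Its model $h_{i,\theta}$, with $\theta\in\Theta_i\subset\mathbb R^{d_i}$, maps inputs to probability vectors. An unlabeled set $\hat{\mathcal D}^{\rm re}$ of size $n_{\rm re}$ is available to all nodes. Given a nonnegative row-stochastic matrix $W=(w_{ij})$ and a parameter tuple $\boldsymbol\theta=(\theta_j)_j$, the objective of node $i$ is

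$$
f_{i,\boldsymbol\theta}(\theta):=\frac{\rho_i}{n_i}\sum_{(x,y)\in\hat{\mathcal D}_i}\ell\big(h_{i,\theta}(x),e_y\big)+\frac{1-\rho_i}{n_{\rm re}}\sum_{x\in\hat{\mathcal D}^{\rm re}}d\Big(h_{i,\theta}(x),\sum_jw_{ij}h_{j,\theta_j}(x)\Big).\tag{1}
$$

The losses $\ell$ and $d$ are nonnegative, $\rho_i\in[0,1]$, and $e_y$ is the $y$-th basis vector.

Training lasts $T$ rounds. Round $t$ starts from $\boldsymbol\theta^t$ and freezes the objectives $f_i^t:=f_{i,\boldsymbol\theta^t}$. Node $i$ sets $\theta_i^{t,0}=\theta_i^t$ and runs

$$
\theta_i^{t,k+1}=\theta_i^{t,k}-\eta_i\big(g_i^{t,k}+\xi_i^{t,k}\big),\qquad g_i^{t,k}:=\nabla f_i^t(\theta_i^{t,k}),\qquad 0\le k<K_i,\tag{2}
$$

where $\xi_i^{t,k}$ is the minibatch noise. It then sets $\theta_i^{t+1}=\theta_i^{t,K_i}$. As in [A], the iterates are understood to lie in $\Theta_i$.

**Existing convergence analysis.** Tan et al. (2022) handle changing objectives by assuming bounded stochastic gradients, and Abourayya et al. (2025) assume a bound on the change itself. In [A], the change is instead bounded through the gradients of the nodes that cause it. We keep this mechanism and shorten its execution.

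**Existing generalization analysis.** Bounds for ensemble distillation commonly move risks between distributions at the cost of discrepancy terms (Lin et al., 2020; Cho et al., 2022). The proof in [A] iterates such transfers through the network and applies them to the trained models. It is the only earlier proof of the theorem that we know. Appendix A credits the other techniques used here.

**Our contributions.**

- We derive Theorem 5 of [A] from a stronger single-node bound. The argument uses no transfer between distributions, no recursion between risks, no concentration on the reference set, and no Pinsker inequality.
- We prove Theorem 1 of [A] with one displacement estimate in a round-averaged $L^2$ norm.
- We show that the generalization bound also holds for data-dependent ensemble weights and estimated discrepancies, at no extra cost.

## 2 CONVERGENCE ANALYSIS

This section states the convergence bound and compares the two proofs. Unless indicated otherwise, $\mathbb E$ averages over the randomness of training with all datasets fixed.

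### 2.1 Convergence Bound

The following are Assumptions 1–6 of [A], with local steps indexed as in (2). Each is imposed for all nodes, rounds and local steps.

**Assumption 1.** *The gradient $\nabla f_i^t$ is $L$-Lipschitz on $\mathbb R^{d_i}$.*

**Assumption 2.** *Given the history before round $t$ and the earlier steps of node $i$ in that round, $\xi_i^{t,k}$ has mean zero and second moment at most $\sigma^2+C\|g_i^{t,k}\|^2$, where $\sigma,C\ge0$.*

**Assumption 3.** *$f_i^t\ge f_{\inf}$ for a constant $f_{\inf}\ge0$.*

**Assumption 4.** *On admissible arguments, $d$ is $L_d$-Lipschitz in its second argument.*

**Assumption 5.** *For every input $x$, the map $\theta\mapsto h_{i,\theta}(x)$ is $L_h$-Lipschitz.*

**Assumption 6.** *$c_i:=\eta_i-L(1+C)\eta_i^2/2>0$.*

The quantity to be bounded is $S_0:=\frac1{NT}\sum_i\sum_{t<T}\mathbb E\|g_i^{t,0}\|^2$. The constants of [A] are

$$
A:=\frac1N\sum_i\left(\frac{\mathbb Ef_i^0(\theta_i^0)-f_{\inf}}{TK_ic_i}+\frac{L\eta_i^2\sigma^2}{2c_i}\right),\qquad
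\Gamma_j:=K_j\eta_j\sum_i\frac{(1-\rho_i)w_{ij}}{K_ic_i},
$$

$$
B:=L_dL_h\sqrt{\frac1N\sum_j\Gamma_j^2},\qquad
\tilde B:=L_dL_h\sqrt{\frac1N\sum_j\frac{\Gamma_j^2}{K_j}},
$$

$$
\alpha_i:=1+L\eta_i\sqrt{\frac{(K_i-1)(2K_i-1)}6},\qquad
\beta_i:=L\eta_i\frac{K_i-1}{\sqrt{K_i}}.
$$

Let $r_{\boldsymbol K}$ be the larger root of $z^2=(B+\tilde B\sqrt C)z+A+\tilde B\sigma$. Write $K_*,\alpha_*,\beta_*$ for the maxima over nodes, and define the increasing function

$$
\Phi_{\boldsymbol K}(z):=\min\left\{K_*z,\ \left[\alpha_*\sqrt z+\sqrt{C\beta_*^2z+\frac{\sigma^2}{2N}\sum_i\beta_i^2}\,\right]^2\right\}.
$$

**Theorem 1** (Theorem 1 of [A])**.** *If Assumptions 1–6 hold, then*

$$
S_0\le\Phi_{\boldsymbol K}(Q),\qquad Q:=A+Br_{\boldsymbol K}+\tilde B\sqrt{\sigma^2+Cr_{\boldsymbol K}^2}.
$$

Appendix B.2 contains the proof.

### 2.2 Comparing the Two Proofs

The movement of a node within a round matters twice. It changes the targets of other nodes, and it separates the node's later gradients from its first one. In [A], each effect is estimated round by round, and further inequalities aggregate the estimates. We average over rounds first, inside the norm. One displacement bound then controls both effects: its last-step value bounds the drift, and its average over steps bounds the first gradient.

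## 3 GENERALIZATION ANALYSIS

We now state the main theorem and the single-node bound that implies it. We then consider the choice of ensemble weights.

### 3.1 Generalization Bound

Let $\rho_i=\rho\in(0,1]$ for all $i$, and put $q:=1-\rho$. The supervised loss is the KL divergence, so $\ell(p,e_y)=-\log p_y$. The output is $\hat{\boldsymbol\theta}:=\boldsymbol\theta^{t^\star}$, where $t^\star$ minimizes $\sum_i\mathbb E\|g_i^{t,0}\|^2$ over $0\le t<T$. The risk and Rademacher complexity of node $i$ are

$$
R_i(\theta):=\mathbb E_{X\sim\mathcal P_X^{(i)}}\mathrm{TV}\big(\mathcal P^{(i)}_{Y|X},h_{i,\theta}(X)\big),\qquad
\mathfrak R_i:=\mathbb E_{\hat{\mathcal D}_i,\omega}\sup_{\theta\in\Theta_i}\frac1{n_i}\sum_{l=1}^{n_i}\omega_l[h_{i,\theta}(x_l)]_{y_l},
$$

where the $\omega_l$ are independent uniform signs. Note that $R_i\le1$. Also $\mathfrak R_i\ge0$, because the sum has mean zero for each fixed $\theta$.

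The next two conditions are Assumptions 9 and 10 of [A].

**Assumption 7.** *There are $\mu_i>0$ such that every tuple $\boldsymbol\theta$ satisfies*
$$f_{i,\boldsymbol\theta}(\theta_i)-\inf_{\Theta_i}f_{i,\boldsymbol\theta}\le\frac{\|\nabla f_{i,\boldsymbol\theta}(\theta_i)\|^2}{2\mu_i}.$$

**Assumption 8.** *There are $\epsilon_i\ge0$ with $\mathbb E\inf_{\Theta_i}f_{i,\hat{\boldsymbol\theta}}\le\epsilon_i$.*

Let $A_{ij}:=\mathrm{TV}(\mathcal P_X^{(i)},\mathcal P_X^{(j)})$ and $b_j:=\mathrm{TV}(\mathcal P_X^{(j)},\mathcal P_X^{\rm re})$, where $\mathcal P_X^{\rm re}$ is the reference input distribution. For $0<\delta<1$, set

$$
\begin{aligned}
B_i:={}&\left[\frac{\log(N/\delta)}2\left(\frac{\rho^2(1+qw_{ii})^2}{n_i}+\rho^2q^2\sum_{j\ne i}\frac{w_{ij}^2}{n_j}+\frac{q^2(1+q)^2}{n_{\rm re}}\right)\right]^{1/2}\\
&+q\sum_jw_{ij}\big[2(1+q)A_{ij}+b_j\big]+q^2\sum_{j,k}w_{ij}w_{jk}\big[2A_{ik}+b_k\big],
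\end{aligned}\tag{3}
$$

and $\lambda_i:=\max_j[(I-qW)^{-1}]_{ij}/\mu_j$. Bold symbols collect these quantities over nodes, and $\boldsymbol R:=(\mathbb ER_i(\hat\theta_i))_i$.

**Theorem 2** (Network-dependent generalization; Theorem 5 of [A])**.** *Let Assumptions 1–8 hold, and let $r\ge0$. With probability at least $1-\delta$ over the datasets, the following holds in every coordinate:*

$$
\boldsymbol R\preceq(I-qW)^{-1}(\boldsymbol\epsilon+2\rho\boldsymbol{\mathfrak R})+(I-q^2W^2)^{-1}\boldsymbol B+\frac{q+r}\rho\mathbf 1+\frac{N\Phi_{\boldsymbol K}(Q)}2\boldsymbol\lambda.\tag{4}
$$

*The two inverses are well defined and have nonnegative entries.*

The statement in [A] takes $r=qM/4$ when $d$ is the KL divergence and $r=q/8$ when $d$ is the squared Euclidean distance. It also assumes that all distributions share one conditional label law. Theorem 2 covers both losses and does not need that assumption.

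We deduce it from the following result, in which $\kappa_i:=\sqrt{\log(N/\delta)/(2n_i)}$.

**Theorem 3** (Single-node generalization)**.** *Let Assumptions 1–8 hold. With probability at least $1-\delta$ over the datasets, every node satisfies*

$$
\rho\,\mathbb ER_i(\hat\theta_i)\le U_i:=\epsilon_i+2\rho\mathfrak R_i+\rho\kappa_i+\frac{N\Phi_{\boldsymbol K}(Q)}{2\mu_i}.\tag{5}
$$

Both theorems are proved in Appendix B.3. For Theorem 3, we discard the nonnegative distillation loss and apply uniform convergence on the node's own sample. Since the risk is at most one, (5) gives $\mathbb ER_i(\hat\theta_i)\le U_i+q$. The right-hand side of (4) is at least this large even when both inverse matrices are replaced by the identity.

**Why the network can be bypassed.** Uniform convergence over $\Theta_i$ holds however the other nodes influenced $\hat\theta_i$. Moreover, Lemma 13 of [A] bounds the gap between population and empirical distillation errors by one, which produces the term $q/\rho$ in (4). That term already pays for the direct estimate $qR_i\le q$. Our deduction uses this feature of (4), and we make no claim about a variant from which the term has been removed.

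**Strength of the single-node bound.** The proof shows that coordinate $i$ of the right-hand side of (4) exceeds $U_i+q$ by at least $(q^2+r)/\rho$. The improvement is therefore strict for every $\rho<1$. At $\rho=1$ and $r=0$, the two bounds coincide.

### 3.2 Application: Data-Dependent Ensemble Weights

In [A], the matrix $W$ is chosen by optimizing a surrogate of (4), with $A_{ij}$ and $b_j$ estimated from class proportions. Appendix C.9 of [A] accounts for these estimates through two more error terms and a larger failure probability.

Neither is needed. Our proof uses only the nonnegativity of $A_{ij}$ and $b_j$, so (4) holds with any nonnegative estimates in their place. The high-probability event, given in Lemma 2, does not involve $W$, and all other steps are conditional on the datasets. Hence $W$ may be chosen from the data before training, provided the assumptions hold for that choice.

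This also limits the interpretation of (4). Its discrepancy terms are added to a bound that is valid without them, so (4) alone does not show that reducing them reduces the risk. The weights can still affect (5) through $\epsilon_i$, $\mu_i$ and $\Phi_{\boldsymbol K}(Q)$, and the experimental gains reported in [A] are unaffected by this observation.

## 4 CONCLUSION

The network-dependent generalization bound for online distillation follows from a stationarity estimate and uniform convergence at each node separately. Interactions between nodes have to be analyzed only in the stationarity estimate, where a single displacement bound suffices. The resulting proof recovers both theorems of [A] in full and gives a sharper risk bound.

## REFERENCES

Amr Abourayya, Jens Kleesiek, Bharat Rao, and Michael Kamp. Whom to trust? Adaptive collaboration in personalized federated learning. *arXiv:2507.00259*, 2025.

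Rohan Anil, Gabriel Pereyra, Alexandre Passos, Robert Ormandi, George E. Dahl, and Geoffrey E. Hinton. Large scale distributed neural network training through online distillation. *arXiv:1804.03235*, 2018.

[A] Anonymous. Improved convergence and generalization analysis for online knowledge distillation. Submitted to the *International Conference on Learning Representations*, 2027.

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Yae Jee Cho, Andre Manoel, Gauri Joshi, Robert Sim, and Dimitrios Dimitriadis. Heterogeneous ensemble knowledge transfer for training large models in federated learning. *arXiv:2204.12703*, 2022.

Lucas Qingyang Fang, Tiyao Liu, Jinhao Jing, Zeji Li, Kaijie Chen, Harikrishna Kuttivelil, and Katia Obraczka. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. *arXiv:2609.01952*, 2026.

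Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Geoffrey Hinton, Oriol Vinyals, and Jeff Dean. Distilling the knowledge in a neural network. *arXiv:1503.02531*, 2015.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *International Conference on Machine Learning*, 2020.

Vladimir Koltchinskii and Dmitry Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

Qiang Li and Hoi-To Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. *arXiv:2405.17922*, 2024.

Tao Lin, Lingjing Kong, Sebastian U. Stich, and Martin Jaggi. Ensemble distillation for robust model fusion in federated learning. In *Advances in Neural Information Processing Systems*, 2020.

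Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

Yue Tan, Guodong Long, Lu Liu, Tianyi Zhou, Qinghua Lu, Jing Jiang, and Chengqi Zhang. FedProto: Federated prototype learning across heterogeneous clients. In *AAAI Conference on Artificial Intelligence*, 2022.

Ying Zhang, Tao Xiang, Timothy M. Hospedales, and Huchuan Lu. Deep mutual learning. In *IEEE/CVF Conference on Computer Vision and Pattern Recognition*, 2018.

## A RELATED WORKS

### A.1 Convergence with Changing Objectives

The descent inequality and the use of a random iteration index are standard for nonconvex stochastic gradient methods (Ghadimi & Lan, 2013). Orthogonality of local-step noise is used by Karimireddy et al. (2020) and by [A]. Our drift bound, the resulting quadratic inequality, and the averaging over local steps all follow [A].

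Li & Wai (2024) use a closely related drift argument for a single learner whose data distribution depends on its parameters. Their result for several steps per round assumes bounded gradients. Fang et al. (2026) analyze asynchronous distillation in function space, under a different protocol and stationarity measure.

### A.2 Generalization

Lemma 2 below specializes the classical Rademacher bound (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002; see Mohri et al., 2018, Theorem 3.3). We include its short proof. The elementary comparison of total variation with the log loss also appears in [A]. The new step is the reduction of Theorem 2 to this single-node estimate.

## B MATHEMATICAL DETAILS

### B.1 Lemma and Preliminaries for Convergence Analysis

We may assume that each $\mathbb Ef_i^0(\theta_i^0)$ is finite, since otherwise $Q=\infty$. By Assumption 1, a step $-\eta_i(g+\xi)$ increases the objective by at most $-\eta_i\langle g,g+\xi\rangle+\frac12L\eta_i^2\|g+\xi\|^2$. Taking expectations with Assumption 2 gives

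$$
c_i\,\mathbb E\|g_i^{t,k}\|^2+\mathbb Ef_i^t(\theta_i^{t,k+1})\le\mathbb Ef_i^t(\theta_i^{t,k})+\tfrac12L\eta_i^2\sigma^2.\tag{6}
$$

Between rounds, only the second argument of $d$ in (1) changes. Assumptions 4 and 5 therefore give

$$
f_i^{t+1}(\theta)-f_i^t(\theta)\le(1-\rho_i)L_dL_h\sum_jw_{ij}\|\theta_j^{t+1}-\theta_j^t\|.\tag{7}
$$

The left side of (7) is also at most $\sqrt2L_d$, because the simplex has diameter $\sqrt2$. Induction using (6) then shows that the objective values along the trajectory are integrable and the gradients are square-integrable.

Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of training. Write $\|V\|_{L^2}:=(\mathbb E\|V\|^2)^{1/2}$, where the expectation includes $\tau$. Define

$$
a_{i,k}:=\|g_i^{\tau,k}\|_{L^2},\qquad m_{i,k}:=\|\theta_i^{\tau,k}-\theta_i^{\tau,0}\|_{L^2},\qquad
G_i^2:=\frac1{K_i}\sum_{k<K_i}a_{i,k}^2,\qquad G^2:=\frac1N\sum_iG_i^2.
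$$

Then $S_0=\frac1N\sum_ia_{i,0}^2$, and Cauchy–Schwarz gives $\sum_{k<K_i}a_{i,k}\le K_iG_i$.

**Lemma 1.** *For $0\le k\le K_i$,*

$$
m_{i,k}\le\eta_i\sum_{l<k}a_{i,l}+\eta_i\sqrt{k\sigma^2+CK_iG_i^2}.
$$

*Proof.* The displacement equals $-\eta_i\sum_{l<k}g_i^{\tau,l}-\eta_i\sum_{l<k}\xi_i^{\tau,l}$. By Assumption 2, the noise terms are martingale differences and hence orthogonal in $L^2$. Their sum has squared norm at most $\sum_{l<k}(\sigma^2+Ca_{i,l}^2)\le k\sigma^2+CK_iG_i^2$. The triangle inequality finishes the proof. □

### B.2 Proof of Theorem 1

*Step 1: $G^2\le Q$.* Sum (6) over $k$ and $t$, using (7) at each change of round. By Assumption 3 and $\mathbb E\|V\|\le\|V\|_{L^2}$,

$$
TK_ic_iG_i^2\le\mathbb Ef_i^0(\theta_i^0)-f_{\inf}+\tfrac12TK_iL\eta_i^2\sigma^2+T(1-\rho_i)L_dL_h\sum_jw_{ij}m_{j,K_j}.
$$

Divide by $TK_ic_i$ and average over $i$. Lemma 1 with $k=K_j$, followed by Cauchy–Schwarz over $j$, yields

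$$
G^2\le A+\frac{L_dL_h}N\sum_j\Gamma_j\left(G_j+\sqrt{\frac{\sigma^2+CG_j^2}{K_j}}\right)\le A+BG+\tilde B\sqrt{\sigma^2+CG^2}.\tag{8}
$$

The last expression is at most $(B+\tilde B\sqrt C)G+A+\tilde B\sigma$, so $G\le r_{\boldsymbol K}$. Substituting this into the right side of (8) gives $G^2\le Q$.

*Step 2: $S_0\le\Phi_{\boldsymbol K}(G^2)$.* Since $a_{i,0}^2\le K_iG_i^2$, we have $S_0\le K_*G^2$.

For the other branch, fix $i$ and write $K=K_i$. Smoothness gives $a_{i,0}\le a_{i,k}+Lm_{i,k}$. Average over $0\le k<K$, using $m_{i,0}=0$ and Lemma 1:

$$
\begin{aligned}
a_{i,0}&\le G_i+\frac{L\eta_i}K\sum_{l<K}(K-1-l)a_{i,l}+\frac{L\eta_i}K\sum_{k=1}^{K-1}\sqrt{k\sigma^2+CKG_i^2}\\
&\le\alpha_iG_i+\beta_i\sqrt{\sigma^2/2+CG_i^2}.
\end{aligned}
$$

The first sum is bounded by Cauchy–Schwarz and $\sum_{l<K}l^2=K(K-1)(2K-1)/6$. The second is empty if $K=1$. Otherwise it is bounded by concavity of the square root, since $1,\dots,K-1$ have mean $K/2$.

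Taking the root mean square over $i$ and applying the triangle inequality gives

$$
\sqrt{S_0}\le\alpha_*G+\sqrt{C\beta_*^2G^2+\frac{\sigma^2}{2N}\sum_i\beta_i^2}.
$$

Thus $S_0\le\Phi_{\boldsymbol K}(G^2)\le\Phi_{\boldsymbol K}(Q)$. □

### B.3 Lemma and Proofs for Generalization Bound

We use the inequality of McDiarmid (1989) in the following form. If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $1/n$, then $\Pr(Z>\mathbb EZ+u)\le e^{-2nu^2}$ for all $u>0$.

**Lemma 2.** *With probability at least $1-\delta$ over the private datasets, for all $i$ and all $\theta\in\Theta_i$,*

$$
R_i(\theta)\le\frac1{n_i}\sum_{(x,y)\in\hat{\mathcal D}_i}\ell\big(h_{i,\theta}(x),e_y\big)+2\mathfrak R_i+\kappa_i.\tag{9}
$$

*Proof.* In this proof, expectations are over data and signs. Fix $i$, and write $p_\theta(z):=[h_{i,\theta}(x)]_y\in[0,1]$ for $z=(x,y)$. Let $z_1,\dots,z_{n_i}$ be the sample, and set

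$$
Z:=\sup_{\theta\in\Theta_i}\Big(\frac1{n_i}\sum_lp_\theta(z_l)-\mathbb E_{z\sim\mathcal P^{(i)}}p_\theta(z)\Big).
$$

This supremum is measurable because $p_\theta$ is continuous in $\theta$. Let $(z_l')$ be an independent copy of the sample. Jensen's inequality and the symmetry between $z_l$ and $z_l'$ give

$$
\mathbb EZ\le\mathbb E\sup_\theta\frac1{n_i}\sum_l\omega_l\big(p_\theta(z_l)-p_\theta(z_l')\big)\le2\mathfrak R_i.
$$

By McDiarmid's inequality, $Z\le2\mathfrak R_i+\kappa_i$ except with probability at most $\delta/N$.

Total variation is convex in its first argument, and $\mathrm{TV}(e_y,p)=1-p_y$. Consequently,

$$
R_i(\theta)\le1-\mathbb E_zp_\theta(z)\le\frac1{n_i}\sum_l\big(1-p_\theta(z_l)\big)+Z.
$$

The inequality $1-p\le-\log p$ and a union bound over $i$ prove (9). □

#### B.3.1 Proof of Theorem 3

Fix datasets for which (9) holds. Multiply (9) by $\rho$ and evaluate it at $\hat\theta_i$. Since $d\ge0$, every outcome of training satisfies

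$$
\rho R_i(\hat\theta_i)\le f_{i,\hat{\boldsymbol\theta}}(\hat\theta_i)+2\rho\mathfrak R_i+\rho\kappa_i.
$$

Assumptions 7 and 8, the choice of $t^\star$, and Theorem 1 give

$$
\mathbb Ef_{i,\hat{\boldsymbol\theta}}(\hat\theta_i)\le\epsilon_i+\frac{\mathbb E\|g_i^{t^\star,0}\|^2}{2\mu_i}\le\epsilon_i+\frac{NS_0}{2\mu_i}\le\epsilon_i+\frac{N\Phi_{\boldsymbol K}(Q)}{2\mu_i}.
$$

Taking the expectation of the first display now proves (5). □

#### B.3.2 Proof of Theorem 2

Since $W$ is row-stochastic and $q<1$, the series $\sum_{s\ge0}(qW)^s$ and $\sum_{s\ge0}(qW)^{2s}$ converge to the two inverses in (4). Both inverses are therefore entrywise at least $I$. In particular, $\lambda_i\ge1/\mu_i$.

Keeping only the first term under the square root in (3) gives $B_i\ge\rho\kappa_i$. The vectors $\boldsymbol\epsilon$, $\boldsymbol{\mathfrak R}$ and $\boldsymbol B$ are nonnegative, so coordinate $i$ of the right-hand side of (4) is at least $U_i+(q+r)/\rho$.

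On the event of Theorem 3, the bound $R_i\le1$ gives

$$
\mathbb ER_i(\hat\theta_i)=\rho\,\mathbb ER_i(\hat\theta_i)+q\,\mathbb ER_i(\hat\theta_i)\le U_i+q\le U_i+\frac{q+r}\rho
$$

for every $i$. This proves (4). □
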